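\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{One residual degree of freedom identifies a double partition\\ of functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Curves can be clustered by their pattern, described by basis coefficients, and by their dispersion around this pattern. Enlarging the basis leaves fewer residuals, so it seems to destroy the information on the second partition. We prove that one residual degree of freedom is enough, whatever the size of the basis. The coefficients have an arbitrary class-dependent law, and the errors are independent within classes, with unknown time-varying laws that have an exponential moment. The model is identifiable when the basis interpolates no measurement and every group of $k\geq2$ classes has unequal error laws at more than $4k(k-1)$ measurements. This threshold is optimal within a factor of two. Under an exponential moment bound, the class proportions and the mean and dispersion curves are estimable at the rate $n^{-1/2}$. The classes remain identifiable when each has its own unknown basis, even one spanning a hyperplane, provided that their higher-order error cumulants differ at a number of measurements depending only on the number of classes. This last result fails for Gaussian errors.
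\end{abstract}

\section{Introduction}
Two swimmers can have the same average stroke and repeat it with very different precision. To separate these two skills in sensor records, \citet{bouvet} expand each curve in a Fourier basis and estimate two dependent partitions, one from the coefficients and one from the squared residuals. Their point is that the part of a curve discarded by a basis expansion carries a partition of its own. Their identifiability results start from two vectors of coefficients, treated as observed, whose marginal mixtures are assumed to be identifiable.

This leaves open whether the recorded curves themselves determine the two partitions. The fitted coefficients are contaminated by errors whose law depends on the unknown class. Moreover, a good description of the pattern requires a large number $G$ of basis functions, and only $T-G$ residual degrees of freedom then remain out of $T$ measurements. When $G=T-1$, the residuals of a subject reduce to a single number, whose law cannot distinguish one class from several without parametric assumptions. One would therefore expect a trade-off between the size of the basis and the number of dispersion classes that can be identified. Gaussian models for functional clustering \citep{james,bouveyron} avoid the question, because Gaussian mixtures are identifiable \citep{yakowitz}.

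Nonparametric results are available when one of the two sources of heterogeneity is removed. With a single class, the laws of the coefficients and of the errors can be separated \citep{kotlarski,arellano}. Without random coefficients, the model is a mixture of product measures \citep{hall,allman}. Then $2L-1$ measurements that discriminate between $L$ classes are sufficient, and necessary in the worst case \citep{tahmasebi,vandermeulen}. More generally, Theorem~2 of \citet{lovitz} implies that it suffices for every group of $k\geq2$ classes to have unequal laws at $2k-1$ measurements. These results can be applied to residuals computed on disjoint sets of measurements. However, they need at least three conditionally independent variables, and hence $T\geq3(G+1)$ for a basis in general position. Closest to our setting, \citet{chakraborty} identify mixtures of nonparametric laws on affine subspaces observed with noise. Their noise belongs to a known parametric family, and their classes are distinguished by the geometry of their supports.

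We show that the expected trade-off does not exist. Once the basis interpolates no measurement, a condition involving neither $G$ nor $T-G$ identifies the whole model (Theorem~\ref{th:known}), including both partitions and their dependence. The information lies in the dependence between the residuals and the fitted coefficients. Random coefficients do have a cost: the required number of discriminating measurements becomes quadratic in the number of classes, and we prove that this is unavoidable. We then identify the classes when the bases are unknown and class-specific (Theorem~\ref{th:unknown}). This covers nonparametric mixtures of factor analyzers with up to $T-1$ factors. Finally, for a known basis, we prove a Lipschitz inverse bound, which gives estimation at the parametric rate (Theorem~\ref{th:rate}). We know of no earlier identifiability result for mixtures with one residual degree of freedom in which both the coefficients and the errors are nonparametric.

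Section~\ref{sec:data} describes the observations. Section~\ref{sec:model} states the identifiability results, and Section~\ref{sec:est} deals with estimation. Section~\ref{sec:counter} gives counterexamples, and Section~\ref{sec:conc} discusses limitations. All proofs are in Appendix~\ref{app}.

\section{Description of the observations}\label{sec:data}
All the measurements on a subject, over all times and sensor axes, are stacked in a vector $X=(X(1),\ldots,X(T))^\top$. The subject belongs to a latent class $W\in\{1,\ldots,L\}$, with $\mathbb P(W=\ell)=p_\ell>0$. Given $W=\ell$,
\[
X=\mu_\ell+\Psi_\ell Y+\varepsilon ,
\]
where $\mu_\ell\in\R^T$ is an unknown offset, the columns of $\Psi_\ell$ are the sampled basis functions, and $Y,\varepsilon(1),\ldots,\varepsilon(T)$ are independent. Let $F_\ell$ be the conditional law of the pattern $\mu_\ell+\Psi_\ell Y$, let $Q_{\ell t}$ be that of $\varepsilon(t)$, and let $\cS_\ell$ be the column space of $\Psi_\ell$. The law of $X$ is
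\begin{equation}\label{eq:model}
P=\sum_{\ell=1}^Lp_\ell P_\ell,\qquad P_\ell=F_\ell*(Q_{\ell1}\otimes\cdots\otimes Q_{\ell T}).
\end{equation}
By a \emph{model} we always mean a representation \eqref{eq:model} with the following two properties.
\begin{itemize}
\item[(H1)] $F_\ell$ is carried by a translate of a linear subspace $\cS_\ell$ that contains no coordinate vector.
\item[(H2)] $Q_{\ell t}$ is centered and $\int e^{c|x|}dQ_{\ell t}(x)<\infty$ for some $c>0$.
\end{itemize}
The laws $F_\ell$ need have no density and no moments, and they may depend on $\ell$ in any way.

Condition (H1) says that the basis interpolates no measurement, that is, every least squares leverage is smaller than one. Equivalently, $\cS_\ell^\perp$ contains a vector with no zero entry. For Fourier bases it holds as soon as each axis is sampled at more distinct phases than it has basis functions. It cannot be omitted. If $\cS_\ell$ contains the $t$-th coordinate vector, then $\varepsilon(t)$ can be moved into the pattern, and with $\cS_\ell=\R^T$ every law has a one-class representation.

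For a set $I$ of classes and an integer $r\geq1$, define
\[
N_r(I)=\#\{t:\text{ two of the laws }Q_{\ell t},\ \ell\in I,\text{ differ in a cumulant of order greater than }r\}.
\]
By (H2), $N_1(I)$ is the number of measurements at which the classes in $I$ do not all have the same error law.

\section{Identifying a double partition from the raw measurements}\label{sec:model}
This section treats a known basis, then unknown bases, and ends with the lemma behind both results. A class can always be split into two classes with the same error laws, so uniqueness is stated among models with at most $L$ classes. The competing models are subject to no separation condition.

\subsection{Mixture model with a known basis}
\begin{theorem}\label{th:known}
Consider a model with $\cS_1=\cdots=\cS_L=\cS$ such that
\begin{equation}\label{eq:cond}
N_1(I)>4k(k-1)\quad\text{for every set $I$ of $k\geq2$ classes.}
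\end{equation}
Any model with the same subspace $\cS$, at most $L$ classes and the same law $P$ has exactly $L$ classes and, after relabeling, the same $p_\ell$, $F_\ell$ and $Q_{\ell t}$.
\end{theorem}

For instance, two classes are identified when their error laws differ at nine measurements, even if $T-1$ basis functions are used and $T$ is arbitrarily large.

To recover a double partition, let $X=\Psi Y+\varepsilon$, with $\Psi$ known and of full column rank. Add a pattern class $V\in\{1,\ldots,K\}$, and let $\pi_{j\ell}=\mathbb P(V=j,W=\ell)$ have positive margins. Given $(V,W)=(j,\ell)$, the variables $Y,\varepsilon(1),\ldots,\varepsilon(T)$ are independent with laws $\nu_j,Q_{\ell1},\ldots,Q_{\ell T}$. The $\nu_j$ are distinct members of a given linearly independent family of laws, such as the Gaussian family.

\begin{corollary}\label{cor}
Under (H1), (H2) and \eqref{eq:cond}, the law of $X$ determines $K$, $L$, the table $(\pi_{j\ell})$ and all the laws $\nu_j$ and $Q_{\ell t}$, up to relabeling, among such models with at most $L$ dispersion classes.
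\end{corollary}

In particular, the sensor axes that are relevant to each partition are identified.

\subsection{Mixture model with unknown bases}
The subspaces of the competing model, and their dimensions, may now be unrelated to the true ones.

\begin{theorem}\label{th:unknown}
Consider a model with $L$ classes and a competing model with at most $L$ classes and the same law $P$. Assume one of the following, where $N_r$ refers to the first model.
\begin{itemize}
\item[(a)] Each of the two models has a subspace common to its classes, and $N_2(I)>8k^2(k-1)$ for every set $I$ of $k\geq2$ classes.
\item[(b)] The subspaces may be class-specific, and $N_{2k}(I)>(2k)^{2k}(2k-2)$ for every set $I$ of $k\geq2$ classes.
\end{itemize}
Then the competing model has $L$ classes and, after relabeling, the same proportions $p_\ell$, the same class laws $P_\ell$, and the same error cumulants of every order at least three.
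\end{theorem}

Thus the posterior class probabilities, and the optimal clustering rule, are determined by $P$. The conditions simplify in two common cases. If $Q_{\ell t}$ is the law of $\sigma_{\ell t}Z_t$, with $\sigma_{\ell t}>0$ and $Z_t$ nondegenerate and non-Gaussian, then $N_r=N_1$ for all $r$. Indeed, $Z_t$ has infinitely many nonzero cumulants by Marcinkiewicz's theorem. If the errors are sub-Gaussian, then $N_r=N_2$ for all $r\geq2$, because a ratio of entire functions of order at most two cannot be the exponential of a polynomial of higher degree. In this second case, the only differences not counted are those produced by adding independent Gaussian noise.

\subsection{A bound on vanishing sums}
The characteristic function of $P_\ell$ is a product of univariate functions, multiplied by an unknown function that is constant in one direction. The next lemma shows that a minimal relation between such functions involves boundedly many discriminating coordinates.

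\begin{lemma}\label{lem:key}
Let $O\subset\R^T$ be an open box, let $M\geq2$, and let
\[
\varphi_m(u)=g_m(u)\exp\Big(\sum_{t=1}^T\lambda_{mt}(u_t)\Big),\qquad m=1,\ldots,M,
\]
where the $\lambda_{mt}$ are complex-valued and real-analytic, and $g_m:O\to\C$ is constant along lines of direction $v_m$. Suppose that the vectors $v_m$ have no zero entry and take at most $r$ distinct values. If $\sum_m\varphi_m=0$ on $O$ and no nonempty proper subsum has a zero in $O$, then
\[
\lambda_{1t}^{(r+1)}=\cdots=\lambda_{Mt}^{(r+1)}
\]
for all but at most $M^r(M-2)$ indices $t$.
\end{lemma}

The proof restricts the relation to a grid of $M^r$ points. This gives a square linear system whose log-coefficients are a sum of $T$ curves, in a space whose dimension does not depend on $T$. Only boundedly many curves can increase the dimension of this sum. Each remaining curve gives a straight line along which the system stays solvable, and a count of vertices and edges in a graph excludes such a line for a discriminating coordinate.

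Several ingredients have precedents. The alternative between growth and invariance is that of \citet{kneser}. Minimal vanishing subsums are standard for unit equations \citep{brownawell}, and the comparison of leading terms is the basic device of tropical geometry. Mixed derivatives are used as differences are in the Darmois--Skitovich theorem \citep{kagan}. The count that converts a bound on relations into uniqueness is taken from \citet{lovitz}.

\section{Estimation}\label{sec:est}
Let $\cS$ be known and fix $c,C_0>0$. Let $\Theta_L$ be the set of parameters $\theta=(p_\ell,F_\ell,Q_{\ell t})$ of models with subspace $\cS$ and $L$ classes, zero proportions being allowed, such that
\[
\int e^{c\|x\|_1}dF_\ell(x)\leq C_0,\qquad\int e^{c|x|}dQ_{\ell t}(x)\leq C_0 .
\]
This set is compact for weak convergence. Write $\cL F(u)=\int e^{u^\top x}dF(x)$, and let $\|\cdot\|_\rho$ be the supremum norm over complex $u$ with $\max_t|u_t|\leq\rho$. Define $\operatorname{dist}_\rho(\theta,\tilde\theta)$ as the minimum, over relabelings, of
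\[
\max_{\ell,t}\big\{|p_\ell-\tilde p_\ell|,\ \|\cL F_\ell-\cL\tilde F_\ell\|_\rho,\ \|\cL Q_{\ell t}-\cL\tilde Q_{\ell t}\|_\rho\big\}.
\]
Given $n$ independent subjects with empirical law $\mathbb P_n$, put $D_n(\theta)=\|\cL\mathbb P_n-\cL P_\theta\|_{c/4}$. Let $\widehat L$ be the smallest $L'$ such that $\min_{\Theta_{L'}}D_n\leq n^{-1/4}$, or $1$ if there is none. Let $\widehat\theta$ be a measurable minimizer of $D_n$ over $\Theta_{\widehat L}$.

\begin{theorem}\label{th:rate}
Let $\theta\in\Theta_L$ have positive proportions and satisfy \eqref{eq:cond}. There are $\rho>0$ and $C<\infty$, depending on $\theta$, such that
\begin{equation}\label{eq:inverse}
\operatorname{dist}_\rho(\theta,\tilde\theta)\leq C\,\|\cL P_\theta-\cL P_{\tilde\theta}\|_{c/4}\qquad\text{for all }\tilde\theta\in\Theta_L.
\end{equation}
Under $P_\theta$, we have $\mathbb P(\widehat L=L)\to1$ and $\operatorname{dist}_\rho(\theta,\widehat\theta)=O_P(n^{-1/2})$.
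\end{theorem}

By Cauchy's inequalities, every fixed moment of $F_\ell$ and of $Q_{\ell t}$ is then estimated at the rate $n^{-1/2}$. This includes the mean curve and the dispersion curve of each class.

\section{Counterexamples}\label{sec:counter}
The first counterexample shows that \eqref{eq:cond} cannot be weakened to $N_1(I)\geq2k(k-1)$. In particular, the linear threshold for mixtures of product measures does not survive the addition of random coefficients.

\begin{proposition}\label{prop:quad}
Let $L\geq2$ and $T\geq4L(L-1)$, and let $\cS$ be any hyperplane containing no coordinate vector. There are two models with subspace $\cS$ and $L$ classes that have the same law $P$ and no class law in common. Both satisfy $N_1(I)=2k(L-1)$ for every set $I$ of $k\geq2$ classes.
\end{proposition}

The second shows that no lower bound on $N_1$ depending only on $L$ can replace the cumulant conditions of Theorem~\ref{th:unknown}. It turns the classical indeterminacy of Gaussian factor analysis \citep{anderson} into an indeterminacy of the partition.

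\begin{proposition}\label{prop:gauss}
Let $L\geq2$, $G\geq1$ and $T=2G$. There are two models with $L$ classes, each with a common subspace of dimension $G$, that have the same law $P$ and no class law in common. Their errors are Gaussian, and any two classes have different error variances at every measurement.
\end{proposition}

\section{Conclusion}\label{sec:conc}
A partition by dispersion is determined by the law of the recorded curves, without parametric assumptions, for every non-interpolating basis. What matters is the number of measurements at which the classes differ. For a known basis, we have located this threshold within a factor of two and obtained the parametric rate.

The results concern a fixed sampling design and errors that are independent within a class. They do not cover serial dependence induced by filtering, or the random variation of the dispersion curve within a class that \citet{bouvet} allow. We do not claim that the thresholds of Theorem~\ref{th:unknown} are optimal. The rate in Theorem~\ref{th:rate} is pointwise, and we do not give an efficient algorithm for the estimator.

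\appendix
\section{Proofs}\label{app}
We begin with two auxiliary lemmas. Given countably many analytic functions on a real box, we call a point \emph{generic} if the only ones that vanish there are those that vanish identically. Almost every point is generic.

\begin{lemma}\label{lem:curves}
Let $\cV$ be a finite-dimensional complex vector space, $\cN$ a subspace, and $\cZ\subset\cV$ a set with empty interior such that $\cZ+\cN=\cZ$. Let $A(u)=\sum_t\xi_t(u_t)$, where $\xi_t$ is holomorphic near $u^0_t$ with values in $\cV$. Suppose that $A(u)\in\cZ$ for all complex $u$ near $u^0$, and that the dimension of $\cN+\operatorname{span}\{\xi_t'(u_t):t\leq T\}$ has a local maximum at $u^0$. Then, for all but at most $\dim\cV-\dim\cN-1$ indices $t$,
\[
A(u^0)+s\,\xi_t'(u_t^0)\in\cZ\quad\text{for all small real }s .
\]
\end{lemma}

\begin{proof}
Choose $J$ so that the $\xi_j'(u_j^0)$, $j\in J$, form a basis of the above space modulo $\cN$. The map $(\zeta,u_J)\mapsto\zeta+A(u_J,u^0_{J^c})$, $\zeta\in\cN$, is an immersion at $(0,u_J^0)$. Its local image is a complex submanifold contained in $\cZ$, so $\dim\cN+|J|<\dim\cV$. Let $t\notin J$. By maximality of the dimension, the constant vector $\xi_t'(u_t^0)$ is tangent to this manifold at every point near $A(u^0)$. Its integral curve through $A(u^0)$ is a line segment, which therefore lies in the manifold.
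\end{proof}

For the second lemma, write $[M]=\{1,\ldots,M\}$ and fix a surjection $i:[M]\to[r]$. Let $\Lambda=[M]^r$. Let $\cE_m$ be the space of complex functions of $a\in\Lambda$ that do not depend on $a_{i(m)}$, so that $\dim\cE_m=M^{r-1}$. Put $\cV=\C^{\Lambda\times[M]}$. Let $\cZ$ be the set of $A\in\cV$ for which the system
\begin{equation}\label{eq:system}
\sum_{m=1}^Me^{A_{am}}y_m(a)=0\quad(a\in\Lambda),\qquad y_m\in\cE_m,
\end{equation}
has a solution for which no nonempty proper subsum vanishes at any $a$.

Given $\eta\in\cV$ and a partition of $[M]$ into at least two groups, let $\Gamma\subset\C$ be the $\mathbb Q$-span of the differences $\eta_{am}-\eta_{am'}$ with $m,m'$ in the same group. We call $\eta$ \emph{separating} if, for some such partition, $\Gamma$ contains no sum
\begin{equation}\label{eq:cycle}
\sum_{j=1}^b\big(\eta_{a^jm_j}-\eta_{a^jm_j'}\big)
\end{equation}
in which $b\geq1$, the points $a^1,\ldots,a^b$ are distinct, and $m_j,m_j'$ lie in different groups for each $j$.

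\begin{lemma}\label{lem:grid}
If $\eta$ is separating and $A\in\cV$, then $\{s\in\R:A+s\eta\in\cZ\}$ is countable. Moreover, $\cZ$ has empty interior.
\end{lemma}

\begin{proof}
Let $\cR$ be the ring of finite sums $s\mapsto\sum_jc_je^{\gamma_js}$ with $c_j,\gamma_j\in\C$. It is an integral domain, and its nonzero elements have countably many zeros. View \eqref{eq:system} for $A+s\eta$ as a system over $\cR$. Choose a basis of its solutions over the fraction field, with entries in $\cR$. Outside a countable set of values of $s$, this basis specializes to a basis of the solutions of the numerical system. Suppose that $A+s_0\eta\in\cZ$ for some $s_0$ outside this set. A complex linear combination of the basis then gives a solution $(y_m)$ over $\cR$ whose nonempty proper subsums are nonzero at $s_0$, hence nonzero in $\cR$.

Give the $\mathbb Q$-vector space $\C/\Gamma$ a total order compatible with addition. For $H\in\cR\setminus\{0\}$, let $\deg H$ be the largest class modulo $\Gamma$ of an exponent of $H$. Let $\cR_0$ be the subring with exponents in $\Gamma$. Since $\cR$ is a domain, multiplication by a nonzero element of $\cR_0$ preserves the degree. Elements of distinct degrees are therefore linearly independent over $\cR_0$.

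For each group $B$, choose $m_B\in B$ and put
\[
H_B(a)=\sum_{m\in B}e^{A_{am}+s(\eta_{am}-\eta_{am_B})}y_m(a)\neq0 .
\]
These elements belong to the $\cR_0$-module generated by the $|B|M^{r-1}$ values of the $y_m$, $m\in B$. Hence $\deg H_B(a)$ takes at most $|B|M^{r-1}$ values as $a$ varies. Take the pairs $(B,\deg H_B(a))$ as the vertices of a multigraph. There are at most $M^r$ of them.

For each $a$ we have $\sum_Be^{s\eta_{am_B}}H_B(a)=0$, so the largest degree among these terms is attained at least twice. Choose $B\neq B'$ with
\begin{equation}\label{eq:tie}
\eta_{am_B}+\deg H_B(a)=\eta_{am_{B'}}+\deg H_{B'}(a)\quad\text{in }\C/\Gamma,
\end{equation}
and join the two corresponding vertices by an edge labeled $a$. The multigraph has $M^r$ edges and at most $M^r$ vertices, so it contains a cycle, possibly of length two. When \eqref{eq:tie} is summed around the cycle, the degrees cancel. This leaves a sum \eqref{eq:cycle} in $\Gamma$, a contradiction.

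Finally, any $\eta$ with $\mathbb Q$-linearly independent entries is separating for the partition into singletons. Hence $\cZ$ has no interior point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The conclusion is stronger for smaller $r$, so we may assume that there are exactly $r$ directions $w_1,\ldots,w_r$, with $v_m=w_{i(m)}$. For $\tau\in\R^{r\times M}$ and $a\in\Lambda$, put
\[
x_a=\sum_{i=1}^r\tau_{i,a_i}w_i,\qquad A(u,\tau)_{am}=\sum_{t=1}^T\lambda_{mt}(u_t+x_{a,t}).
\]
Restrict $(u,\tau)$ to an open box on which all the points $u+x_a$ lie in $O$. The function $y_m(a)=g_m(u+x_a)$ belongs to $\cE_m$, so $A(u,\tau)\in\cZ$.

The set $\cZ$ is invariant under translation by
\[
\cN=\big\{(\alpha(a)+\gamma_m(a))_{a,m}:\ \alpha\in\C^\Lambda,\ \gamma_m\in\cE_m\big\},
\]
as one sees by replacing $y_m$ by $e^{-\gamma_m}y_m$. If $\alpha+\gamma_m=0$ for every $m$, then $\alpha$ is constant. Therefore $\dim\cN=2M^r-1$, and
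\[
\dim\cV-\dim\cN-1=M^r(M-2).
\]
We now check that a generic point $(u^0,\tau^0)$ has three properties.

First, $A(u,\tau^0)\in\cZ$ for all \emph{complex} $u$ near $u^0$. A complex vector space is not a finite union of proper subspaces. Thus $A\in\cZ$ if and only if appending any one nonempty proper subsum to \eqref{eq:system}, as an extra equation, increases the rank. Membership in $\cZ$ therefore depends only on which of finitely many minors vanish, and these are entire functions of $A$. At a generic point, each minor composed with $A(u,\tau)$ is either nonzero or identically zero. Both properties extend to a complex neighborhood.

Second, the same argument on minors shows that the dimension of $\cN+\operatorname{span}\{\partial A/\partial u_t:t\leq T\}$ has a local maximum at $u^0$.

Third, $\eta=\partial A/\partial u_t$ is separating at $(u^0,\tau^0)$ whenever the functions $\lambda_{mt}^{(r+1)}$, $m\in[M]$, are not all equal. Group the indices $m$ by equality of these functions. We have $\eta_{am}=\lambda_{mt}'(u_t+x_{a,t})$. The operator $\partial_a=\prod_{i=1}^r\partial/\partial\tau_{i,a_i}$ satisfies
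\[
\partial_a\eta_{a'm}=0\quad(a'\neq a),\qquad
\partial_a\eta_{am}=\Big(\prod_{i=1}^rw_{i,t}\Big)\lambda_{mt}^{(r+1)}(u_t+x_{a,t}).
\]
Hence $\partial_{a^1}$ annihilates every within-group difference. It does not annihilate the sum \eqref{eq:cycle}, because no $w_{i,t}$ is zero. So the difference between \eqref{eq:cycle} and any rational combination of within-group differences is a nonzero analytic function of $(u,\tau)$. There are countably many such functions, and none vanishes at a generic point.

By the first two properties, Lemma~\ref{lem:curves} applies to $A(\cdot,\tau^0)$. By the third and Lemma~\ref{lem:grid}, every $t$ at which the $\lambda_{mt}^{(r+1)}$ are not all equal is among its at most $M^r(M-2)$ exceptional indices.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:known} and~\ref{th:unknown}]
Put $r(k)=1$ for Theorem~\ref{th:known}, $r(k)=2$ for Theorem~\ref{th:unknown}(a), and $r(k)=2k$ for Theorem~\ref{th:unknown}(b). In each case the hypothesis is
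\begin{equation}\label{eq:unified}
N_{r(k)}(I)>(2k)^{r(k)}(2k-2)\qquad\text{whenever }|I|=k\geq2 .
\end{equation}
Tildes refer to the competing model. Let $\varphi_\ell$ and $q_{\ell t}$ be the Fourier transforms of $p_\ell P_\ell$ and $Q_{\ell t}$. Then
\begin{equation}\label{eq:relation}
\sum_{\ell=1}^L\varphi_\ell-\sum_{\ell=1}^{\tilde L}\tilde\varphi_\ell=0 .
\end{equation}
For each distinct subspace, choose an orthogonal vector with no zero entry. Any collection of at most $2k$ terms of \eqref{eq:relation} involves at most $r(k)$ of these vectors. If $F_\ell$ is carried by $\mu_\ell+\cS_\ell$, its Fourier transform is $e^{\mathrm iu^\top\mu_\ell}$ times a function that is constant along the chosen vector. By (H2), each $q_{\ell t}$ is holomorphic in a strip around $\R$, so its zeros are isolated. On a box avoiding these zeros, $\varphi_\ell$ has the form required by Lemma~\ref{lem:key}, with
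\[
\lambda_{\ell t}(x)=\mathrm i\mu_{\ell t}x+\log q_{\ell t}(x).
\]
For $r\geq1$, the function $\lambda_{\ell t}^{(r+1)}=(q_{\ell t}'/q_{\ell t})^{(r)}$ is meromorphic in the strip. Two such functions agree on an interval exactly when the corresponding cumulants of order greater than $r$ agree.

By continuity and finitely many shrinkings, every nonempty open set contains a box on which no $q_{\ell t}$ or $\tilde q_{\ell t}$ vanishes, and on which each subsum of \eqref{eq:relation} is either identically zero or nowhere zero. On such a box, partition the terms into minimal vanishing subsums, called blocks. Lemma~\ref{lem:key} applies to every block with at least two terms.

First take a box near the origin, where no term vanishes. Consider a block with $k$ terms from the first model and $\tilde k$ from the second. If $k\geq2$ and $\tilde k\leq k$, Lemma~\ref{lem:key} contradicts \eqref{eq:unified}. Since also $k+\tilde k\geq2$, every block satisfies $\tilde k\geq k$, with equality only when $k=\tilde k=1$. As $\tilde L\leq L$, all blocks are such pairs and $\tilde L=L$. Relabel so that $\varphi_\ell$ is paired with $\tilde\varphi_\ell$. For $M=2$, Lemma~\ref{lem:key} has no exceptional index. Thus, for every $t$, the laws $Q_{\ell t}$ and $\tilde Q_{\ell t}$ have the same cumulants of order greater than one in Theorem~\ref{th:known}, and of order greater than two in Theorem~\ref{th:unknown}.

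Now take such a box inside an arbitrary open set. Suppose that a block involves a set $I$ of $k\geq2$ labels. It has at most $2k$ terms, and the error cumulants of order greater than $r(k)$ of a term depend only on its label. Lemma~\ref{lem:key} again contradicts \eqref{eq:unified}. Hence each block involves a single label, and $\varphi_\ell=\tilde\varphi_\ell$ on the box. This equality therefore holds on a dense set, and by continuity on $\R^T$. So $p_\ell=\tilde p_\ell$ and $P_\ell=\tilde P_\ell$, which proves Theorem~\ref{th:unknown}.

In Theorem~\ref{th:known}, (H2) also gives $Q_{\ell t}=\tilde Q_{\ell t}$. Dividing by $\prod_tq_{\ell t}(u_t)$, which is nonzero on a dense set, gives $F_\ell=\tilde F_\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{th:known} determines $L$, the $Q_{\ell t}$ and the $p_\ell F_\ell$. Since $\Psi$ is injective, it determines each measure $\sum_j\pi_{j\ell}\nu_j$. By linear independence, their sum over $\ell$ determines $K$ and the $\nu_j$, and each measure then determines its coefficients $\pi_{j\ell}$.
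\end{proof}

We next fix notation for Theorem~\ref{th:rate}. After multiplying the measurements by nonzero constants, we may assume that $v=(1,\ldots,1)^\top$ is orthogonal to $\cS$. This only changes the shape of the neighborhoods of the origin involved. Under $F_\ell$, the variable $v^\top x$ equals a constant $b_\ell$. Near the origin, put
\[
g_\ell(u)=p_\ell e^{-b_\ell u_1}\cL F_\ell(u),\qquad
\lambda_{\ell t}(x)=\log\cL Q_{\ell t}(x)+\mathbf 1_{t=1}b_\ell x,\qquad
f_\ell(u)=e^{\sum_t\lambda_{\ell t}(u_t)}.
\]
Then $\cL P_\theta=\sum_\ell g_\ell f_\ell$, the function $g_\ell$ is constant along $v$, and
\begin{equation}\label{eq:norm}
g_\ell(0)=p_\ell,\qquad\lambda_{\ell t}(0)=0,\qquad\lambda_{\ell t}'(0)=\mathbf 1_{t=1}b_\ell .
\end{equation}
The following lemma is a first-order version of Theorem~\ref{th:known}.

\begin{lemma}\label{lem:first}
Assume \eqref{eq:cond}. Let $h_\ell(u)=\sum_th_{\ell t}(u_t)$, with $h_{\ell t}$ holomorphic near zero. For a nonempty set $I$ of classes, list as $\psi_1,\ldots,\psi_M$ the functions $f_\ell$, $\ell\in I$, together with $h_\ell f_\ell$ for those $\ell\in I$ such that $h_\ell$ is not constant along $v$. Then
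\[
\Delta_I(u,\tau)=\det\big[\psi_m(u+\tau_jv)\big]_{j,m\leq M}
\]
is not identically zero.
\end{lemma}

\begin{proof}
We use induction on $k=|I|$. The case $k=1$ follows from the definition of the list. Let $k\geq2$ and suppose that $\Delta_I\equiv0$. Let $\cV$ now be the space of pairs $(A,H)\in\C^{M\times k}\times\C^{M\times(M-k)}$. Let $\Phi(A,H)$ be the determinant with columns $(e^{A_{j\ell}})_j$ and $(H_{j\ell}e^{A_{j\ell}})_j$, indexed as in the list. It is a nonzero entire function, so its zero set $\cZ$ has empty interior. This set is invariant under adding $\alpha_j+\gamma_\ell$ to $A_{j\ell}$ and $\gamma_\ell'$ to $H_{j\ell}$. These translations form a subspace $\cN$ of dimension $2M-1$.

Apply Lemma~\ref{lem:curves}, at a generic $(u,\tau)$, to
\[
A_{j\ell}=\sum_t\lambda_{\ell t}(u_t+\tau_j),\qquad H_{j\ell}=\sum_th_{\ell t}(u_t+\tau_j).
\]
There are at most $M(M-2)\leq4k(k-1)$ exceptional indices. By \eqref{eq:cond}, there is a nonexceptional $t$ at which the $Q_{\ell t}$, $\ell\in I$, are not all equal. For this $t$, the function $s\mapsto\Phi\big((A,H)+s\,\partial_{u_t}(A,H)\big)$ vanishes on an interval.

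Group the classes of $I$ by their law $Q_{\ell t}$. For a group $B$, put $\eta_B=(\log\cL Q_{\ell t})'$, $\ell\in B$. If $t=1$, remove the column factors $e^{sb_\ell}$. Laplace expansion along the groups of columns gives
\[
\sum_\beta\pm\exp\Big(s\sum_{j=1}^M\eta_{\beta(j)}(u_t+\tau_j)\Big)\prod_BD_{B,\beta}(s)=0 .
\]
Here $\beta$ assigns to each group as many rows as it has columns. Each $D_{B,\beta}$ is a polynomial, and $D_{B,\beta}(0)=\pm\Delta_B(u,(\tau_j)_{\beta(j)=B})$, which is nonzero by induction and genericity. If $\beta(j)\neq\beta'(j)$, the difference of the two exponents has $\tau_j$-derivative $\eta'_{\beta(j)}-\eta'_{\beta'(j)}\not\equiv0$. The exponents are therefore distinct at a generic point. This contradicts the linear independence of distinct exponentials over the polynomials.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
We use a standard division estimate. If $\Delta\not\equiv0$ is holomorphic on a connected open set $U$ and $U_0\subset U$ is compact, then
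\begin{equation}\label{eq:division}
\sup_{U_0}|g|\leq C\sup_U|\Delta g|\quad\text{for all holomorphic $g$ on }U.
\end{equation}
Indeed, each point is the center of a small one-dimensional disc whose boundary avoids the zeros of $\Delta$. The same holds for nearby translates of this disc, and the maximum principle and compactness give \eqref{eq:division}.

Write $\mathbb D_R$ for the open disc of radius $R$. Fix $R$ so small that the closure of $\mathbb D_{8R}^T$ lies in the region where the right side of \eqref{eq:inverse} is computed, and that no $\cL Q_{\ell t}$ vanishes on the closure of $\mathbb D_{8R}$. Choose $\rho$ so that the region defining $\operatorname{dist}_\rho$ lies in $\mathbb D_{4R}^T$.

Let $e$ denote the norm on the right of \eqref{eq:inverse}. If \eqref{eq:inverse} fails, there is a sequence of parameters $\tilde\theta$ along which $e/\operatorname{dist}_\rho(\theta,\tilde\theta)\to0$. The distance is bounded, so $e\to0$. By compactness and Theorem~\ref{th:known}, after extraction and relabeling, $\tilde\theta\to\theta$. The functions $\tilde g_\ell$ and $\tilde\lambda_{\ell t}$ then converge uniformly on $\mathbb D_{8R}^T$ and $\mathbb D_{8R}$. All orders of magnitude below refer to this sequence. Put
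\[
\delta(R')=\max_{\ell,t}\sup_{\mathbb D_{R'}}|\tilde\lambda_{\ell t}-\lambda_{\ell t}|,\qquad\omega=e+\delta(5R).
\]

\emph{Step 1: the pattern factors.} On $\mathbb D_{5R}^T$ we have $\sum_\ell(\tilde g_\ell-g_\ell)f_\ell=O(\omega)$. Lemma~\ref{lem:first}, with all $h_\ell=0$, provides $\tau_1,\ldots,\tau_L\in\mathbb D_{R/2}$ such that $\det[f_\ell(u+\tau_jv)]\not\equiv0$. Evaluate the estimate at the points $u+\tau_jv$, for $u\in\mathbb D_{9R/2}^T$. Cramer's rule and \eqref{eq:division} give
\begin{equation}\label{eq:g}
\tilde g_\ell-g_\ell=O(\omega)\quad\text{on }\mathbb D_{4R}^T .
\end{equation}

\emph{Step 2: extension to a larger disc.} If $u\in\mathbb D_{7R}\times\mathbb D_{R/2}^{T-1}$, then $u-(u_1/2)v\in\mathbb D_{4R}^T$. By invariance along $v$, \eqref{eq:g} also holds for these $u$. Hence
\begin{equation}\label{eq:extend}
\sum_\ell(g_\ell f_\ell)(u)\Big(e^{(\tilde\lambda_{\ell1}-\lambda_{\ell1})(u_1)}-1\Big)=O(\omega)\quad\text{on }\mathbb D_{7R}\times\mathbb D_{R/2}^{T-1}.
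\end{equation}
There are $z^1,\ldots,z^L\in\mathbb D_{R/2}^{T-1}$ such that $\det[(g_\ell f_\ell)(u_1,z^j)]\not\equiv0$. Otherwise, expanding the determinant of a minimal dependent subfamily along one row would give a relation $\sum_\ell c_\ell(u_1)g_\ell(u)f_\ell(u)=0$, with holomorphic $c_\ell$ not all zero. On a suitable real box, this relation would contain a minimal vanishing subsum of nonzero terms, indexed by a set $I$ of $k\geq2$ classes. Absorbing $\log c_\ell$ into $\lambda_{\ell1}$ and applying Lemma~\ref{lem:key} would give $N_1(I)\leq k(k-2)+1$, contrary to \eqref{eq:cond}.

Apply Cramer's rule to \eqref{eq:extend} at the points $(u_1,z^j)$, and then \eqref{eq:division}. Since $\tilde\lambda_{\ell1}-\lambda_{\ell1}\to0$ uniformly, this difference is $O(\omega)$ on $\mathbb D_{6R}$. The same argument applies to every coordinate, so
\begin{equation}\label{eq:doubling}
\delta(6R)=O\big(e+\delta(5R)\big).
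\end{equation}

\emph{Step 3: linearization.} Suppose that $e/\delta(6R)\to0$ along a subsequence. By Montel's theorem and \eqref{eq:g}, we may assume that
\[
\frac{\tilde\lambda_{\ell t}-\lambda_{\ell t}}{\delta(6R)}\to h_{\ell t}\ \text{ on }\mathbb D_{6R},\qquad
\frac{\tilde g_\ell-g_\ell}{\delta(6R)}\to\dot g_\ell\ \text{ on }\mathbb D_{4R}^T,
\]
locally uniformly. By \eqref{eq:doubling}, the ratio $\delta(5R)/\delta(6R)$ stays away from zero, so the $h_{\ell t}$ are not all zero. Each $\dot g_\ell$ is constant along $v$. Dividing $\cL P_{\tilde\theta}-\cL P_\theta$ by $\delta(6R)$ and passing to the limit gives
\[
\sum_\ell(\dot g_\ell+g_\ell h_\ell)f_\ell=0,\qquad h_\ell(u)=\sum_th_{\ell t}(u_t).
\]
This is a relation between the functions listed in Lemma~\ref{lem:first} for $I=[L]$, with coefficients constant along $v$. All its coefficients therefore vanish. Since $g_\ell(0)=p_\ell>0$, no $h_\ell f_\ell$ can be in the list, so $\sum_th_{\ell t}'(u_t)=0$ for every $\ell$. Each $h_{\ell t}'$ is thus constant. By \eqref{eq:norm}, $h_{\ell t}(0)=0$ for all $t$ and $h_{\ell t}'(0)=0$ for $t\geq2$. Hence all the $h_{\ell t}$ vanish, a contradiction.

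We conclude that $\delta(6R)=O(e)$. Then \eqref{eq:g} and \eqref{eq:norm} show that $g_\ell$, $p_\ell$ and $b_\ell$ are recovered with error $O(e)$, and hence so are $\cL F_\ell$ and $\cL Q_{\ell t}$. This contradicts the choice of the sequence and proves \eqref{eq:inverse}.

\emph{Step 4: the estimator.} Return to the original coordinates. When $|u_t|=c/2$ for all $t$,
\[
\mathbb E|\cL\mathbb P_n(u)-\cL P_\theta(u)|^2\leq n^{-1}\mathbb Ee^{c\|X\|_1}\leq C_0^{T+1}/n .
\]
Cauchy's formula gives $D_n(\theta)=O_P(n^{-1/2})$. For $L'<L$, compactness and Theorem~\ref{th:known} show that $\|\cL P_{\theta'}-\cL P_\theta\|_{c/4}$ is bounded away from zero on $\Theta_{L'}$. Therefore $\mathbb P(\widehat L=L)\to1$. On this event, $\|\cL P_{\widehat\theta}-\cL P_\theta\|_{c/4}\leq2D_n(\theta)$, and \eqref{eq:inverse} gives the rate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Write $\cS=v^\perp$, $M=2L$ and $d=M-2$. Choose disjoint sets $J_1,\ldots,J_M$ of $d$ measurements each. Let $Q_m$ be the product law whose $t$-th coordinate is zero for $t\notin J_m$, and is a Bernoulli variable of parameter $m/(m+1)$ divided by $v_t$ for $t\in J_m$. With $z_t=e^{\mathrm iu_t/v_t}$, the Fourier transform of $(m+1)^dQ_m$ is
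\[
f_m=\prod_{t\in J_m}(1+mz_t)=\sum_{j=0}^dm^je_j(z_{J_m}),
\]
where $e_j$ is the $j$-th elementary symmetric polynomial. The matrix $[m^je_j(z_{J_m})]_{j,m}$ has $M-1$ rows and $M$ columns. Let $\Delta_m$ be its minor without column $m$. The vector $((-1)^m\Delta_m)_m$ is annihilated by every row, so
\begin{equation}\label{eq:example}
\sum_{m=1}^M(-1)^m\Delta_mf_m=0 .
\end{equation}
Each $\Delta_m$ is a real homogeneous polynomial in $z$ of degree $d(d+1)/2$. It is therefore the Fourier transform of a finitely supported signed measure $\sigma_m$ on the hyperplane $\{x:v^\top x=d(d+1)/2\}$. The total mass of $\sigma_m$ is $\prod_j\binom dj$ times a Vandermonde determinant with increasing nodes, so it is positive.

Let $\kappa$ be the measure on $\cS$ with density $e^{-\epsilon\|x\|}$, and fix a point $x_0$ of that hyperplane. As $\epsilon\to0$, the density of $\sigma_m*\kappa$ at $y$ is
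\[
\sum_x\sigma_m(\{x\})e^{-\epsilon\|y-x\|}=e^{-\epsilon\|y-x_0\|}\big(\sigma_m(\R^T)+O(\epsilon)\big),
\]
uniformly in $y$. For small $\epsilon>0$, all the $\sigma_m*\kappa$ are thus positive finite measures. By \eqref{eq:example},
\[
\sum_{m\text{ odd}}(m+1)^d\,\sigma_m*\kappa*Q_m=\sum_{m\text{ even}}(m+1)^d\,\sigma_m*\kappa*Q_m .
\]
Normalize both sides and move the means of the $Q_m$ into the offsets. This gives two models with $L$ classes and the same law. A set $I$ of $k\geq2$ classes has unequal error laws exactly on $\bigcup_{m\in I}J_m$, so $N_1(I)=kd=2k(L-1)$. The $M$ class laws are distinct, by Theorem~\ref{th:known} with one class.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $\Psi=(2I_G,I_G)^\top$ and $\tilde\Psi=(I_G,2I_G)^\top$. Their column spaces contain no coordinate vector, and
\[
E=\Psi\Psi^\top-\tilde\Psi\tilde\Psi^\top=\operatorname{diag}(3I_G,-3I_G).
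\]
The diagonal matrices $D_m=(6L+1)I_T+mE$, $1\leq m\leq2L$, are positive definite and differ in every diagonal entry. For $1\leq\ell\leq L<m\leq2L$, put
\[
\Sigma_{\ell m}=D_\ell+(m-\ell)\Psi\Psi^\top=D_m+(m-\ell)\tilde\Psi\tilde\Psi^\top,
\qquad P=\frac1{L^2}\sum_{\ell,m}N(0,\Sigma_{\ell m}).
\]
Grouping the terms by $\ell$ gives a model with basis $\Psi$ and error covariances $D_\ell$. Grouping them by $m$ gives a model with basis $\tilde\Psi$ and error covariances $D_m$. The matrices $\Sigma_{\ell m}$ are distinct, since the off-diagonal block determines $m-\ell$ and the diagonal then determines $\ell$. Distinct Gaussian laws are linearly independent \citep{yakowitz} and $L\geq2$, so the two models have no class law in common.
\end{proof}

\end{document}
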